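# A convexification method for finding approximate local minimizers of nonlinear semi-infinite programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we strengthen the finite termination theorem of Shiu and Wu (Comput. Optim. Appl. 53:91–113, 2012) for nonlinear semi-infinite programming (NSIP) problems. Their method returns an approximate stationary point, and we show that it can be trapped at a nondegenerate saddle point. We propose a convexification method whose output is feasible, approximately stationary, and an exact strict local minimizer of a nearby NSIP problem. The data of the two problems differ locally by at most $\varepsilon$ in the $C^2$ norm, measured after a cosine substitution of the index. We assume that the index set is a cube of fixed dimension, the objective is bounded below, the derivatives are bounded, the Hessians are Lipschitz, and a strictly feasible point is known. No constraint qualification and no concavity or nondegeneracy of the lower level problem is needed. The method solves polynomially many concave maximization and eigenvalue problems, although the degree of the polynomial is large. If the constraint has five bounded derivatives, a variant evaluates the data at only $O(\varepsilon^{-3})$ values of the decision variable. This order is optimal for deterministic methods when the number of variables and their bounds are unrestricted.

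**Keywords** Nonlinear semi-infinite programming · Convexification · Local minimizer · Second order condition · Complexity

## 1 Introduction

A semi-infinite program has finitely many variables and a continuum of constraints. We study the problem

$$\text{(NSIP):}\qquad \min_{x\in X} f(x)\quad\text{subject to}\quad g(x,y)\le 0,\quad y\in Y,$$

where $X=\{x\in\mathbb R^n\mid x^L\le x\le x^U\}$, $Y=[0,1]^m$, and $f,g$ are twice continuously differentiable near $X$ and $X\times Y$. Infinite bounds are allowed. We write the finite ones as $b_l(x)\le0$, $1\le l\le n'$, where each $b_l$ has the form $x_k-x_k^U$ or $x_k^L-x_k$. The feasible set is denoted by $\mathcal F$. We refer to [12, 20] for theory and applications.

Feasibility is governed by the lower level problem

$$\varphi(x):=\max_{y\in Y}g(x,y),\tag{1}$$

which is in general not concave. Adaptive discretization methods [6, 16] approximate global solutions of (NSIP), but they must solve nonconvex subproblems globally. Methods with local subproblems aim at stationary points. They include the smoothing method of [23] and the quadratically convergent method of [19]. Complexity bounds for approximate KKT points were recently proved in [14, 15], for lower level problems that are concave or satisfy a Polyak–Łojasiewicz condition.

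Floudas and Stein [10] treat a nonconcave problem (1) by the $\alpha$BB method [1], replacing $g(x,\cdot)$ by concave overestimators on subintervals. Stein and Steuermann [22] extend this to general index sets. Shiu and Wu [21] combine it with a cutting plane strategy for $m=1$. Their main theorem states that a stationary point with $\varepsilon$-complementarity and $\gamma$-feasibility is reached after finitely many iterations. It assumes bounded multipliers, an angle condition on the steps, and persistence of active subintervals.

These guarantees for local methods are of first order, and the limitation is real. In Example 1, the hypotheses of [21] hold and every iterate is a strict local minimizer of its subproblem, yet the outputs converge to a nondegenerate saddle point.

Second order guarantees are known in neighbouring settings. Without constraints, cubic regularization [17] needs $O(\varepsilon^{-3})$ evaluations, and this order is optimal [4]. Approximate second order conditions for finitely many constraints are studied in [3]. For max-functions, Luo et al. [13] assume strong concavity in $y$. Davis et al. [9] treat weakly convex functions under a smoothness assumption on the Moreau envelope. Guan and So [11] give a randomized method for second order points in the Goldstein sense, which is defined by convex combinations of derivatives at nearby points. Cartis et al. [8] obtain $O(\varepsilon^{-3})$ evaluations for composite functions, but their optimality measure requires the global minimization of nonconvex Taylor models. Some relaxation of local minimality is unavoidable, since it is NP-hard to find a point near a local minimizer of a quadratic function over a polytope [2].

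We relax local minimality by perturbing the data. An $\varepsilon$-local minimizer (Definition 2) is an exact strict local minimizer of a restriction of (NSIP) whose data are $\varepsilon$-close to the original ones, up to second derivatives. Suppose that a strictly feasible point is known, that $f$ is bounded below, and that the derivative bounds of Assumption 1 hold. We prove the following.

1. A feasible method reaches an $\varepsilon$-local minimizer with $\varepsilon$-complementarity and KKT residual at most $\varepsilon$. For fixed $m$, the number of iterations is polynomial in $1/\varepsilon$ and $\log n$. The perturbation of the constraint depends on $y$ only (Theorem 2). None of the three hypotheses of [21] is used, and the active indices may be degenerate or form a continuum.
2. If $g$ has five bounded derivatives and its perturbation may also depend on $x$, then $O(\varepsilon^{-3})$ outer iterations suffice, each of polynomial cost (Theorem 3). Example 2 adapts the lower bound of [4] to show that this order is optimal among deterministic bounds independent of $n$ and $X$.
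3. If $X$ is bounded and all Fritz John points are nondegenerate, then for small $\varepsilon$ the output lies within $O(\varepsilon)$ of a strict local minimizer of (NSIP) itself (Theorem 4).

To our knowledge, no earlier method computes such points at polynomial cost when the lower level problem is nonconcave. Two facts drive the proof. First, near the maximal level of $g(x,\cdot)$ a very small convexification parameter suffices. Second, with such a parameter, nearly active cuts can be merged into exactly active indices of a nearby problem with almost no loss of curvature.

We recall the first order optimality condition from [12, 20].

**Theorem 1** *Let $f$, $g$, $\nabla f$ and $\nabla_xg$ be continuous, and let $\tilde x$ be a local minimizer of (NSIP). Then $0$ is a convex combination of at most $n+1$ vectors chosen among $\nabla f(\tilde x)$, the gradients $\nabla_xg(\tilde x,y)$ with $g(\tilde x,y)=0$, and the gradients $\nabla b_l$ with $b_l(\tilde x)=0$.*

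A feasible point with this property is called a *Fritz John point*. Under the extended Mangasarian–Fromovitz constraint qualification (EMFCQ), it is a KKT point.

The paper is arranged as follows. Section 2 reviews the method of [21] and defines the solution concepts. The algorithms are stated in Sect. 3 and analysed in Sect. 4. Section 5 contains the two examples.

## 2 Preliminaries

### 2.1 The αBB method with relaxed cutting planes

Let $m=1$. On a subinterval $[\eta^L,\eta^U]$, the $\alpha$BB overestimator is

$$g(x,y)+\frac{\alpha}{2}(y-\eta^L)(\eta^U-y),\tag{2}$$

where $\alpha>0$ exceeds $\partial^2g/\partial y^2$ on $X\times[\eta^L,\eta^U]$. Algorithm 3 of [21] starts with $N_0$ equal subintervals, only some of which are *considered*. Let $\bar\alpha$ be the largest initial parameter, and let $\varepsilon_\cup=2\varepsilon\min\{1,1/\bar\alpha\}$.

Each iteration computes a stationary point of the problem in which (2) must be nonpositive on the considered subintervals. The method stops if no unconsidered overestimator exceeds $\gamma$ and $g\ge-\varepsilon$ at all active points with positive multiplier. Otherwise it adds the worst subinterval whose overestimator exceeds $\gamma$, if there is one. It also splits each active subinterval at its active point $y$, provided that $\min\{y-\eta^L,\eta^U-y\}>\varepsilon_\cup(\eta^U-\eta^L)$.

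The hypotheses used in [21] to prove termination are easily removed.

**Proposition 1** *Suppose that a stationary point of every subproblem is found and that no convexification parameter exceeds $\bar\alpha$. For $\varepsilon>0$ and $\gamma\ge0$, the method above stops within $N_0+1+\bar\alpha/(4N_0\varepsilon)$ iterations.*

*Proof* At most $N_0$ iterations add a subinterval. In any other nonfinal iteration, some active point has $g(x,y)<-\varepsilon$. Hence
$$\min\{y-\eta^L,\eta^U-y\}\ge(y-\eta^L)(\eta^U-y)>2\varepsilon/\bar\alpha\ge\varepsilon_\cup .$$
Its subinterval is therefore split, and the sum of the squared lengths of all subintervals falls by more than $4\varepsilon/\bar\alpha$. This sum starts at $1/N_0$. □

The harder task is to strengthen the conclusion.

### 2.2 Approximate local minimizers

Norms are Euclidean norms and the induced operator norms, unless marked otherwise.

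**Definition 1** A point $\bar x\in\mathcal F$ is *$\varepsilon$-stationary* if there are finitely many $y_j\in Y$ with $g(\bar x,y_j)\ge-\varepsilon$, and multipliers $\lambda_j,\kappa_l\ge0$, such that

$$\Big\|\nabla f(\bar x)+\sum_j\lambda_j\nabla_xg(\bar x,y_j)+\sum_{l:\ b_l(\bar x)\ge-\varepsilon}\kappa_l\nabla b_l\Big\|\le\varepsilon.\tag{3}$$

This is stationarity with $\varepsilon$-complementarity as in [10, 21], with the bounds included and a residual allowed. The residual is zero in [21] because the subproblems there are assumed to be solved exactly; see Remark 2.

We remove the boundary of $Y$ by the substitution

$$y_k(t)=\tfrac12(1-\cos t_k),\qquad \hat g(x,t)=g(x,y(t)),\qquad t\in\mathbb R^m.$$

A hat always denotes this substitution. Let $Q=[0,\pi]^m$, and let $\Gamma$ be the group generated by the reflections in the hyperplanes $t_k=0$ and $t_k=\pi$. The map $y(\cdot)$ is a homeomorphism from $Q$ onto $Y$. A function of $t$ is a function of $y(t)$ exactly when it is $\Gamma$-invariant.

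**Definition 2** A point $\bar x$ is an *$\varepsilon$-local minimizer* of (NSIP) if it is a strict local minimizer of a problem

$$\min_{x\in X'}\ f(x)+e(x)\quad\text{subject to}\quad g(x,y)+r(x,y)\le0,\quad y\in Y,\tag{4}$$

with the following properties.

(i) The box $X'\subset X$ is obtained by moving each finite bound by at most $\varepsilon$.

(ii) For some neighbourhood $U$ of $\bar x$, the functions $e$ and $\hat r\ge0$ are $C^2$ on $U$ and $U\times\mathbb R^m$. Their values, gradients and Hessians are bounded there by $\varepsilon$.

Such a point is feasible for (NSIP), and every local minimizer of (NSIP) is such a point. Perturbations that are small in $C^2$ are the usual ones in the stability theory of semi-infinite programs [18]. Our norm is equivalent to the usual one away from the boundary of $Y$, and weaker at the boundary. For $m=1$, condition (ii) gives $|r_y|\le\pi\varepsilon$ and $y(1-y)|r_{yy}|\le3\varepsilon$ on $(0,1)$.

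The next notions are needed only for Theorem 4. Call $x^*\in\mathcal F$ *regular* if two conditions hold:

- $\nabla^2_{tt}\hat g(x^*,t)$ is negative definite at every $t\in Q$ with $\hat g(x^*,t)=0$.
- The gradients $\nabla_x\hat g(x^*,t)$ at these points and the gradients of the active bounds are linearly independent.

The first condition is the classical reduction ansatz [12]. It includes lower level strict complementarity: if $t_k\in\{0,\pi\}$, then row $k$ of the Hessian vanishes except for its diagonal entry $\pm\frac12\partial g/\partial y_k$.

At a regular point there are finitely many active points $t_i\in Q$. Each continues to a local maximizer $t_i(x)$ of $\hat g(x,\cdot)$, and $\varphi_i(x)=\hat g(x,t_i(x))$ satisfies

$$\nabla\varphi_i=\nabla_x\hat g,\qquad \nabla^2\varphi_i=\nabla^2_{xx}\hat g+\nabla^2_{xt}\hat g\,(-\nabla^2_{tt}\hat g)^{-1}\nabla^2_{tx}\hat g .\tag{5}$$

Append the active bounds to the list of the $\varphi_i$. Near $x^*$, the set $\mathcal F$ is then given by $\varphi_i\le0$ for all $i$.

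A regular Fritz John point has unique KKT multipliers $\lambda_i^*$. Put
$$H^*=\nabla^2f(x^*)+\sum_i\lambda_i^*\nabla^2\varphi_i(x^*),\qquad \mathcal T=\{d\mid\nabla\varphi_i(x^*)^\top d=0\text{ for all }i\}.$$
The point is *nondegenerate* if, in addition, all $\lambda_i^*>0$ and the quadratic form $H^*$ is nonsingular on $\mathcal T$.

## 3 Second order convexification algorithm

Fix $0<\varepsilon\le1$ and $\Delta\ge1$. Put $\Lambda=8\Delta/\varepsilon$ and

$$\Phi(x)=\max\{-\varepsilon/2,\ \varphi(x),\ b_1(x),\dots,b_{n'}(x)\},\qquad \Psi(x)=f(x)+\Lambda\big(\Phi(x)+\varepsilon/2\big).\tag{6}$$

**Assumption 1**

(a) We have $f\ge0$ on $X$, and a point $x^0\in X$ with $\Psi(x^0)\le\Delta$ is given.

(b) There is $L\ge1$ such that, on $X\times\mathbb R^m$, the norms of $\nabla\hat g$, $\nabla^2\hat g$ and $\nabla^2f$ are at most $L$, and $\nabla^2\hat g$ and $\nabla^2f$ are $L$-Lipschitz.

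If $f$ is bounded below, adding a constant gives $f\ge0$. If $x^0$ satisfies all constraints and bounds with margin $\varepsilon/2$, then $\Psi(x^0)=f(x^0)$. Hence one strictly feasible point and one $\Delta$ serve for all small $\varepsilon$. Part (b) is automatic when $X$ is bounded and the data are $C^3$.

Let $\Omega=\{x\in X\mid\Psi(x)\le2\Delta\}$. On $\Omega$ we have $\Phi\le-\varepsilon/4$. Thus $\Omega\subset\mathcal F$, and the open set $D=\{x\mid\operatorname{dist}(x,\Omega)<\varepsilon/4\}$ lies in $X$. Up to and including Theorem 2, the bounds in (b) are used only on $D\times\mathbb R^m$.

The parameters of the method are

$$p=\Big\lceil p_0\log\frac{3n}{\varepsilon}\Big\rceil,\quad \beta=\frac\varepsilon p,\quad \alpha=\beta^4,\quad a=\frac{\alpha}{p^2},\quad h=\frac{\alpha}{p^3},\quad \tau=\alpha h^2=a^3 .\tag{7}$$

Throughout, $C$ denotes a positive constant that depends only on $m,L,\Delta$, and not on $p_0$. It may change from line to line. The number $p_0=p_0(m,L,\Delta)$ is taken sufficiently large. Since $p\ge p_0$, we may then use finitely many inequalities of the form $C\le p$.

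Choose grid points $z_1,\dots,z_N\in Q$, with $N\le Ch^{-m}$, such that every point of $Q$ is within distance $h$ of one of them. Define the *cuts*

$$G_j(x)=\max_{\|t-z_j\|\le3h}\Big\{\hat g(x,t)+\frac\alpha2\big(h^2-\|t-z_j\|^2\big)\Big\},\qquad1\le j\le N.\tag{8}$$

For $m=1$, the added term is that of (2) on $[z_j-h,z_j+h]$. Here, however, $\alpha$ is tiny and need not dominate the curvature of $\hat g$.

Put $G_0=-\varepsilon/2$ and $G_{N+l}=b_l$. The vector $G=(G_j)$ has $J=N+n'+1$ entries. Since $J\tau^{-2}\le Cp^{7m+36}(3n/\varepsilon)^{4m+24}$, a large $p_0$ ensures

$$J\,2^{-p}\le\tau^2.\tag{9}$$

We have $\hat g(x,\cdot)\le\varphi(x)$ on $\mathbb R^m$, and equality holds at a point within distance $h$ of some $z_j$. Therefore

$$\Phi(x)\le\max_jG_j(x)\le\Phi(x)+\tau/2.\tag{10}$$

We smooth the maximum by a function of the type introduced in [5]. For $v\in\mathbb R^J$, let

$$S(v)=\min_{s\in\mathbb R}\Big\{s+\frac{\tau}{p+1}\sum_jw_j^{p+1}\Big\},\qquad w_j=\Big(1+\frac{v_j-s}{\tau}\Big)_+ .\tag{11}$$

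The minimizer $s$ is the unique root of $\sum_jw_j^p=1$, and $w_j$ always refers to this root. The merit function is

$$P(x)=f(x)+\Lambda\big(S(G(x))+\varepsilon/2\big).\tag{12}$$

As in [21], only some of the cuts enter each iteration, and only concave lower level problems are solved. Lemmas 1–3 justify the following procedure.

**Algorithm 1** Selection of the cuts and evaluation of $P$ at $x\in D$

*Step 1:* For $1\le j\le N$, discard $j$ unless $\nabla^2_{tt}\hat g(x,z_j)\preceq\frac\alpha4I$. For each remaining $j$, solve the strongly concave problem (8), and call its solution $t_j$.

*Step 2:* Compute $S$ and the $w_j$ from the remaining entries of $G(x)$. Keep the indices with $w_j>0$, and set $\lambda_j=\Lambda w_j^p$.

*Step 3:* For each kept cut, evaluate at $(x,t_j)$

$$\nabla G_j=\nabla_x\hat g,\qquad\nabla^2G_j=\nabla^2_{xx}\hat g+\nabla^2_{xt}\hat g\,(\alpha I-\nabla^2_{tt}\hat g)^{-1}\nabla^2_{tx}\hat g.\tag{13}$$

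Let $\overline{\nabla G}$ be the mean of the kept gradients with weights $w_j^{p-1}$. Output $P(x)$ and

$$\begin{aligned}\nabla P&=\nabla f+\sum_j\lambda_j\nabla G_j,\\ \nabla^2P&=\nabla^2f+\sum_j\lambda_j\nabla^2G_j+\frac{\Lambda p}{\tau}\sum_jw_j^{p-1}(\nabla G_j-\overline{\nabla G})(\nabla G_j-\overline{\nabla G})^\top.\end{aligned}\tag{14}$$

The main loop takes standard gradient and negative curvature steps.

**Algorithm 2** The second order convexification method

*Step 0:* Set $x=x^0$, $M=\Lambda p^3/\tau^2$ and $\delta=\varepsilon/(4M)$.

*Step 1:* Apply Algorithm 1. Stop and output $x$ if

$$\|\nabla P(x)\|\le\varepsilon/4\quad\text{and}\quad\nabla^2P(x)\succeq-\tfrac\varepsilon4I.\tag{15}$$

*Step 2:* If $\|\nabla P(x)\|>\varepsilon/4$, let $d=-\nabla P(x)/\|\nabla P(x)\|$. Otherwise let $d$ be a unit eigenvector for the smallest eigenvalue of $\nabla^2P(x)$, with $\nabla P(x)^\top d\le0$. Replace $x$ by $x+\delta d$ and go to Step 1.

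To save evaluations of the data, we can apply Algorithm 2 to cubically regularized Taylor models, following [8, 17]. With $d=x-x^\nu$, let

$$\begin{aligned}f^\nu(x)&=f(x^\nu)+\nabla f(x^\nu)^\top d+\tfrac12d^\top\nabla^2f(x^\nu)d+\tfrac L3\|d\|^3,\\ g^\nu(x,y)&=g(x^\nu,y)+\nabla_xg(x^\nu,y)^\top d+\tfrac12d^\top\nabla^2_{xx}g(x^\nu,y)d+\tfrac L6\|d\|^3.\end{aligned}\tag{16}$$

**Assumption 2** The function $g$ is $C^5$, and the derivatives of $\hat g$ of orders one to five are bounded by $L$ on $X\times\mathbb R^m$.

Let $R=(12\Delta/L)^{1/3}$. Under both assumptions, the models satisfy the bounds of Assumption 1(b) for $\|d\|\le R+1$, with a constant $L'\ge\max\{L,\Delta\}$ that depends only on $L$ and $\Delta$.

**Algorithm 3** The method with Taylor models

*Step 0:* Set $\nu=0$ and $\omega=\varepsilon/(4L')$. Choose $p_0$ sufficiently large in terms of $m,L',\Delta$.

*Step 1:* Apply Algorithm 2 to the data $f^\nu,g^\nu$, starting from $x^\nu$. Call the output $x^{\nu+1}$.

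*Step 2:* If $\|x^{\nu+1}-x^\nu\|\le\omega$, stop and output $x^{\nu+1}$. Otherwise increase $\nu$ by one and go to Step 1.

**Remark 1** An iteration of Algorithm 2 requires at most $C(p^7/\varepsilon^4)^m$ concavity tests and strongly concave maximizations in $m$ variables. It also requires one monotone scalar equation and one symmetric eigenvalue problem of order $n$. We regard these operations as exact and do not count bit operations.

## 4 Convergence properties for the algorithms

Assumption 1 is in force up to the end of the proof of Theorem 3. We first collect the properties of $S$.

**Lemma 1** *The function $S$ is $C^3$ and has the following properties.*

(a) *$\max_jv_j\le S(v)\le\max_jv_j+2\tau$. Entries with $v_j\le\max_iv_i-\tau$ have $w_j=0$ and can be deleted without changing $S$.*

(b) *$\partial S/\partial v_j=w_j^p$. With respect to the maximum norm on $\mathbb R^J$, the forms $D^2S$ and $D^3S$ have norms at most $Cp/\tau$ and $Cp^2/\tau^2$.*

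(c) *$D^2S[\zeta,\zeta]\le\frac{2p}\tau\sum_jw_j^p\zeta_j^2+2p\tau\|\zeta\|_\infty^2$ for all $\zeta\in\mathbb R^J$.*

*Proof* From $\sum_jw_j^p=1$, all $w_j$ are at most one and some $w_j$ is positive. Hence $\max_jv_j\le s<\max_jv_j+\tau$, which gives (a).

The implicit function theorem shows that $s$ is $C^{p-1}$ in $v$. Its derivative in the direction $\zeta$ is the mean $\bar\zeta$ of the $\zeta_j$ with weights $w_j^{p-1}$. Differentiation gives $\partial S/\partial v_j=w_j^p$ and
$$D^2S[\zeta,\zeta]=\frac p\tau\sum_jw_j^{p-1}(\zeta_j-\bar\zeta)^2,\qquad D^3S[\zeta,\zeta,\zeta]=\frac{p(p-1)}{\tau^2}\sum_jw_j^{p-2}(\zeta_j-\bar\zeta)^3 .$$
For $\ell=1,2$ we have $w_j^{p-\ell}\le2^\ell(w_j^p+2^{-p})$. This inequality, (9) and polarization give (b). Part (c) follows in the same way, because a variance is at most the corresponding second moment. □

The next lemma shows that the small parameter $\alpha$ suffices for every cut that matters.

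**Lemma 2** *Let $x\in D$ and $u=\hat g(x,\cdot)$. Let $1\le j\le N$ satisfy $G_j(x)>\varphi(x)-2\tau$, and let $t_j$ solve (8). Then*
$$\|t_j-z_j\|<3h,\qquad u(t_j)\ge\varphi(x)-3\tau,\qquad\|\nabla u(t_j)\|\le3\alpha h,$$
*and $\nabla^2u(t)\preceq\frac\alpha4I$ whenever $\|t-t_j\|\le ph$.*

*Proof* The hypothesis reads $u(t_j)-\frac\alpha2\|t_j-z_j\|^2>\varphi(x)-\frac52\tau$. Since $u\le\varphi(x)$, we obtain $\|t_j-z_j\|^2<5h^2$ and the bound on $u(t_j)$. The maximizer is interior, so $\nabla u(t_j)=\alpha(t_j-z_j)$.

For a unit vector $v$, Taylor's formula and $u\le\varphi(x)$ give
$$a^2v^\top\nabla^2u(t_j)v-\tfrac L3a^3\le u(t_j+av)+u(t_j-av)-2u(t_j)\le6\tau=6a^3.$$
Thus $\nabla^2u(t)\preceq(6+2L)aI\preceq\frac\alpha4I$ for $\|t-t_j\|\le a=ph$. □

Consequently, a cut discarded in Step 1 of Algorithm 1 has $G_j\le\varphi-2\tau$ and does not affect $S$. For a cut that is not discarded, the objective in (8) has Hessian at most $(\alpha/4+3Lh-\alpha)I\preceq-\frac\alpha2I$ on the whole ball. Moreover, (10) and Lemma 1(a) give

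$$\Psi\le P\le\Psi+3\Lambda\tau\le\Psi+\Delta\qquad\text{on }X.\tag{17}$$

**Lemma 3** *The function $P$ is $C^2$ on $D$, and its derivatives are given by (13) and (14). On $D$ we have $\|\nabla^2P\|\le M$, and $\nabla^2P$ is $M$-Lipschitz on every ball contained in $D$.*

*Proof* Fix $x\in D$. By continuity and Lemma 1(a), cuts with $G_j(x)\le\varphi(x)-2\tau$ can be deleted throughout a neighbourhood of $x$.

For each of the other cuts, Lemma 2 applies near $x$. Its maximizer is unique, lies in the interior of the ball, and solves $\nabla_t\hat g=\alpha(t-z_j)$. Also $\alpha I-\nabla^2_{tt}\hat g\succeq\frac\alpha2I$ there. By the implicit function theorem, $t_j$ is $C^1$ in $x$ with derivative at most $2L/\alpha$, and (13) holds. Hence $\|\nabla G_j\|\le L$, $\|\nabla^2G_j\|\le C/\alpha$, and $\nabla^2G_j$ is locally Lipschitz with constant $C/\alpha^3$.

The chain rule and Lemma 1 give (14). They also bound both the norm and the local Lipschitz constant of $\nabla^2P$ by
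$$L+C\Lambda\Big(\frac1{\alpha^3}+\frac p{\alpha\tau}+\frac{p^2}{\tau^2}\Big)\le\frac{C\Lambda p^2}{\tau^2}\le M. \qquad\square$$

We now construct the nearby problem. Fix $\bar x\in\Omega$, and write $u=\hat g(\bar x,\cdot)$ and $\bar\varphi=\varphi(\bar x)$. Let $I_c$ and $I_b$ be the sets of cuts and of bounds with $w_j>0$ at $\bar x$. These indices satisfy $G_j(\bar x)>\Phi(\bar x)-\tau$, so Lemma 2 applies to all $j\in I_c$. Using $u(t_j)\ge G_j(\bar x)-\tau/2$ for the cuts, we get

$$-\tfrac34\varepsilon\le u(t_j)\le\bar\varphi\le-\tfrac14\varepsilon\quad(j\in I_c),\qquad-\tfrac34\varepsilon\le G_j(\bar x)\le-\tfrac14\varepsilon\quad(j\in I_b).\tag{18}$$

For $\theta\in\mathbb R^m$, let $A_\theta=-\nabla^2u(\theta)$. Let $\Pi_\theta$ be its spectral projector for the eigenvalues below $\beta$, and put
$$\tilde A_\theta=A_\theta(I-\Pi_\theta)+a\Pi_\theta\succeq aI .$$
Thus large curvatures are kept, and small ones are replaced by the much smaller number $a$.

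**Lemma 4** *Suppose $I_c\neq\emptyset$. There are points $\theta_1,\dots,\theta_K\in Q$, a partition $I_1,\dots,I_K$ of $I_c$, and a function $r$ on $Y$ with $\hat r\in C^\infty$, such that the following hold.*

(a) *For $j\in I_i$, $\|t_j-\theta_i\|\le Ch$. Each $\theta=\theta_i$ satisfies*

$$0\le\bar\varphi-u(\theta)\le C\tau,\qquad\|\nabla u(\theta)\|\le C\alpha h,\qquad A_\theta\succeq-\tfrac\alpha4I.\tag{19}$$

(b) *On $\mathbb R^m$ we have $0\le\hat r\le\varepsilon$, $\|\nabla\hat r\|\le\varepsilon$, $\|\nabla^2\hat r\|\le\varepsilon$ and $u+\hat r\le0$.*

(c) *At $\theta_i$, the function $u+\hat r$ has value $0$, gradient $0$ and Hessian $-\tilde A_{\theta_i}$. On the ball of radius $h/2$ about $\theta_i$, the function $\hat r$ is a polynomial of degree at most two.*

*Proof* For $j\in I_c$, replace each coordinate of $t_j$ that is within $3h$ of $0$ or $\pi$ by that endpoint. This gives a point $t_j'\in Q$ with $\|t_j'-t_j\|\le3\sqrt m\,h$.

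The point $2t_j'-t_j$ is a $\Gamma$-image of $t_j$. Hence $\|\nabla u\|\le3\alpha h$ at both ends of the segment from $t_j$ to $2t_j'-t_j$. On this segment, $\nabla u$ differs from its linear interpolant by at most $Ch^2\le C\alpha h$. Therefore $\|\nabla u\|\le C\alpha h$ along it, and $u(t_j')\ge u(t_j)-C\tau$. Together with Lemma 2, this shows that $t_j'$ satisfies (19).

Let $\{\theta_1,\dots,\theta_K\}$ be a maximal subset of $\{t_j'\}$ with mutual distances at least $3h$. Assign each $j$ to a point $\theta_i$ nearest to $t_j'$. This proves (a).

Let $\Theta$ be the union of the $\Gamma$-orbits of the $\theta_i$. By symmetry, (19) holds on $\Theta$. Distinct points of $\Theta$ are at least $3h$ apart. For different orbits, this holds because folding $\mathbb R^m$ onto $Q$ does not increase distances. Within one orbit, it holds because each coordinate of $\theta_i$ either is an endpoint or is more than $3h$ from both endpoints.

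Fix a smooth radial function $\chi:\mathbb R^m\to[0,1]$, supported in the unit ball and equal to one on the ball of radius $1/2$. Let $q_\theta$ be the second order Taylor polynomial of $u$ at $\theta$. Define

$$\hat r(t)=-\bar\varphi+\sum_{\theta\in\Theta}\chi\Big(\frac{t-\theta}h\Big)\Big[\bar\varphi-q_\theta(t)-\tfrac12(t-\theta)^\top\tilde A_\theta(t-\theta)\Big].\tag{20}$$

The summands have disjoint supports and are permuted by $\Gamma$. Thus $\hat r$ is smooth and $\Gamma$-invariant, and it defines a function $r$ on $Y$. Part (c) is immediate.

The bracket in (20) equals
$$\bar\varphi-u(\theta)-\nabla u(\theta)^\top(t-\theta)+\tfrac12(t-\theta)^\top(A_\theta-\tilde A_\theta)(t-\theta).$$
By (19), $\|A_\theta-\tilde A_\theta\|\le\beta$. Since $\tau=\alpha h^2$ and $\alpha\le\beta$, the derivative of order $\ell\in\{0,1,2\}$ of the sum in (20) is bounded by $C\beta h^{2-\ell}\le\varepsilon/4$. With (18), this gives the bounds on $\hat r$.

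Outside the supports, $u+\hat r=u-\bar\varphi\le0$. For $\|t-\theta\|\le h$,
$$u+\hat r=(1-\chi)(u-\bar\varphi)+\chi\Big(u-q_\theta-\tfrac12(t-\theta)^\top\tilde A_\theta(t-\theta)\Big).$$
Both terms are nonpositive, because $u-q_\theta\le\frac{Lh}6\|t-\theta\|^2\le\frac a2\|t-\theta\|^2$. □

We let the new active indices move linearly with $x$, a device also used in [19]. Put $T_i=\tilde A_{\theta_i}^{-1}\nabla^2_{tx}\hat g(\bar x,\theta_i)$ and
$$c_i(x)=\hat g\big(x,\theta_i+T_i(x-\bar x)\big)+\hat r\big(\theta_i+T_i(x-\bar x)\big).$$
If $g(x,\cdot)+r\le0$ on $Y$, then $c_i(x)\le0$. By Lemma 4(c),

$$c_i(\bar x)=0,\qquad\nabla c_i(\bar x)=\nabla_x\hat g,\qquad\nabla^2c_i(\bar x)=\nabla^2_{xx}\hat g+\nabla^2_{xt}\hat g\,\tilde A_{\theta_i}^{-1}\nabla^2_{tx}\hat g,\tag{21}$$

where the derivatives of $\hat g$ are taken at $(\bar x,\theta_i)$.

The following estimate is the central step. It shows that the curvature created by neighbouring cuts is, up to a small error, true curvature of the perturbed problem.

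**Lemma 5** *Let $j\in I_i$. At $\bar x$ we have $\|\nabla G_j-\nabla c_i\|\le Ch$ and, for all $d\in\mathbb R^n$,*

$$d^\top\nabla^2G_jd+\frac{2p}\tau(\nabla G_j^\top d)^2\le d^\top\nabla^2c_id+\frac{6p}\tau(\nabla c_i^\top d)^2+Cp\beta^2\|d\|^2.\tag{22}$$

*Proof* The first claim follows from Lemma 4(a). For (22), let $\|d\|=1$ and omit the subscript $\theta_i$. Let $A^\dagger$ be the inverse of $A$ on the range of $I-\Pi$, extended by zero. Then $\|A^\dagger\|\le1/\beta$ and $\tilde A^{-1}=A^\dagger+\Pi/a$. Put
$$\sigma=\nabla^2_{tx}\hat g(\bar x,\theta_i)d,\qquad\sigma'=\nabla^2_{tx}\hat g(\bar x,t_j)d,\qquad\zeta=t_j-\theta_i .$$
Both $\|\sigma'-\sigma\|$ and $\|\zeta\|$ are at most $Ch$.

By the Lipschitz continuity of $\nabla^2u$ and (19),
$$\alpha I-\nabla^2u(t_j)\succeq A+\tfrac\alpha2I\succeq A(I-\Pi)+\tfrac\alpha4\Pi\succ0.$$
Inversion reverses the order. Hence
$$\sigma'^\top\big(\alpha I-\nabla^2u(t_j)\big)^{-1}\sigma'\le\sigma'^\top A^\dagger\sigma'+\frac4\alpha\|\Pi\sigma'\|^2\le\sigma^\top A^\dagger\sigma+\frac8\alpha\|\Pi\sigma\|^2+C\Big(\frac h\beta+\frac{h^2}\alpha\Big).$$
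Since $h\le\alpha=\beta^4$, formula (13) yields

$$d^\top\nabla^2G_jd\le d^\top\nabla^2_{xx}\hat g(\bar x,\theta_i)d+\sigma^\top A^\dagger\sigma+\frac8\alpha\|\Pi\sigma\|^2+C\beta^2.\tag{23}$$

Next, Lemma 2 and (19) give
$$\|A\zeta\|\le\|\nabla u(t_j)-\nabla u(\theta_i)\|+Ch^2\le C\alpha h,$$
and so $\|(I-\Pi)\zeta\|\le C\alpha h/\beta$. Taylor's formula in $t$ gives $|\nabla G_j^\top d-\nabla c_i^\top d-\sigma^\top\zeta|\le Ch^2$. Therefore
$$|\nabla G_j^\top d|\le|\nabla c_i^\top d|+Ch\|\Pi\sigma\|+C\alpha h/\beta .$$
Squaring, and using $\tau=\alpha h^2$ and $\alpha/\beta^2=\beta^2$, we obtain

$$\frac{2p}\tau(\nabla G_j^\top d)^2\le\frac{6p}\tau(\nabla c_i^\top d)^2+\frac{Cp}\alpha\|\Pi\sigma\|^2+Cp\beta^2.\tag{24}$$

Add (23) and (24). The coefficient of $\|\Pi\sigma\|^2$ is $(8+Cp)/\alpha\le p^2/\alpha=1/a$. Now (21) gives (22). □

We can now prove the main result.

**Theorem 2** *Let Assumption 1 hold, let $0<\varepsilon\le1$, and let $p_0=p_0(m,L,\Delta)$ be sufficiently large. Then the following hold.*

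(a) *All iterates of Algorithm 2 are feasible for (NSIP). The algorithm stops after at most $C\varepsilon^{-53}\log^{78}(3n/\varepsilon)$ iterations.*

(b) *The output $\bar x$ is $\varepsilon$-stationary, with multipliers whose sum is at most $\Lambda$.*

(c) *The output is an $\varepsilon$-local minimizer, with $r$ depending on $y$ only and with $e(x)=\xi^\top(x-\bar x)+\frac\varepsilon2\|x-\bar x\|^2$, where $\|\xi\|\le\varepsilon/2$. Moreover, every feasible point $x$ of (4) with $\|x-\bar x\|\le\rho:=\beta^2\tau$ satisfies*

$$(f+e)(x)\ge(f+e)(\bar x)+\tfrac\varepsilon8\|x-\bar x\|^2.\tag{25}$$

*Proof* (a) By (17), $P(x^0)\le2\Delta$. Every $x\in X$ with $P(x)\le2\Delta$ lies in $\Omega$. Since $\delta<\varepsilon/4$, Lemma 3 applies along the step from such a point.

A gradient step changes $P$ by at most $-\varepsilon\delta/4+M\delta^2/2=-\varepsilon\delta/8$. A curvature step changes it by at most $-\varepsilon\delta^2/8+M\delta^3/6=-\varepsilon\delta^2/12$. Hence $P$ decreases, and all iterates lie in $\Omega\subset\mathcal F$. As $P\ge0$, there are at most $24\Delta/(\varepsilon\delta^2)=384\Delta M^2/\varepsilon^3$ steps. By (7), $M=8\Delta p^{39}\varepsilon^{-25}$, which gives the bound.

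(b) Take $y_j=y(t_j)$ for $j\in I_c$, and take the multipliers $\lambda_j$ of Algorithm 1 for the cuts and the bounds. The claim follows from (13)–(15) and (18).

(c) Take $r$ from Lemma 4, or $r=0$ if $I_c=\emptyset$. Let
$$X'=\{x\in X\mid G_j(x)\le G_j(\bar x)\text{ for all }j\in I_b\}.$$
By (18), this box is admissible. By Lemma 4(b), $\bar x$ is feasible for (4).

For each $j\in I_b$, append the function $c_i=G_j-G_j(\bar x)$ to the list, with $I_i=\{j\}$. Lemma 5 holds trivially for these functions. Every feasible point of (4) satisfies $c_i(x)\le0$ for all $i$. Put
$$\mu_i=\sum_{j\in I_i}\lambda_j,\qquad\xi=-\nabla f(\bar x)-\sum_i\mu_i\nabla c_i(\bar x).$$
Then $\sum_i\mu_i\le\Lambda$. By (14), (15) and Lemma 5, $\|\xi\|\le\varepsilon/4+C\Lambda h\le\varepsilon/2$. Thus $e$ satisfies Definition 2(ii) for $\|x-\bar x\|<1/2$.

The function $\mathcal L=f+e+\sum_i\mu_ic_i$ has $\nabla\mathcal L(\bar x)=0$. Bound the last term of (14) by Lemma 1(c), and then apply (22). At $\bar x$, this gives
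$$-\frac\varepsilon4\|d\|^2\le d^\top\nabla^2Pd\le d^\top\Big(\nabla^2f+\sum_i\mu_i\nabla^2c_i\Big)d+\frac{6p}\tau\sum_i\mu_i(\nabla c_i^\top d)^2+C\Lambda p\beta^2\|d\|^2 .$$
Since $\Lambda p\beta^2=8\Delta\varepsilon/p$ and $\nabla^2e=\varepsilon I$, we obtain

$$d^\top\nabla^2\mathcal L(\bar x)d+\frac{6p}\tau\sum_i\mu_i\big(\nabla c_i(\bar x)^\top d\big)^2\ge\frac\varepsilon2\|d\|^2\qquad\text{for all }d.\tag{26}$$

Now let $d=x-\bar x$ with $\|d\|\le\rho$. Then $\|T_id\|\le L\rho/a=L\varepsilon^2h^2\le h/2$, so the moving index stays in the ball where $\hat r$ is quadratic. On $\|d\|\le\rho$, the Hessian of $c_i$ is therefore Lipschitz with constant $L(1+L/a)^3\le C/\tau$, and its norm is at most $C/a$. It follows that
$$|c_i(x)-\nabla c_i(\bar x)^\top d|\le C\|d\|^2/a,\qquad|c_i(x)|\le C\rho .$$
Consequently,

$$\begin{aligned}\frac{3p}\tau\big(\nabla c_i(\bar x)^\top d\big)^2&\le\frac{6p}\tau c_i(x)^2+\frac{Cp}{\tau a^2}\|d\|^4\\&\le Cp\beta^2|c_i(x)|+Cp\beta^4a\|d\|^2\le|c_i(x)|+\beta^2\|d\|^2.\end{aligned}\tag{27}$$

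The remainder in the second order expansion of $\mathcal L$ is at most $C\Lambda\|d\|^3/\tau\le C\Lambda\beta^2\|d\|^2$. If $x$ is feasible for (4), then (26) and (27) give
$$(f+e)(x)-(f+e)(\bar x)=\mathcal L(x)-\mathcal L(\bar x)+\sum_i\mu_i|c_i(x)|\ge\Big(\frac\varepsilon4-C\Lambda\beta^2\Big)\|d\|^2 .$$
Since $\Lambda\beta^2=8\Delta\varepsilon/p^2$, this proves (25). □

**Remark 2**

(i) Parts (b) and (c) use only $\bar x\in\Omega$ and (15), so any solver that finds such a point may replace Step 2. The residual in (3) equals $\|\nabla P(\bar x)\|$. It vanishes if the solver is exact, as is assumed in [21].

(ii) Finite termination also extends to $C^2$ data on a bounded box. Suppose that $x^0$ is feasible with margin $\varepsilon$, that $f\ge0$, and that $\Delta\ge f(x^0)+1$. Replace $f$ and $g$ by polynomial majorants within $\varepsilon/(2+2\Lambda)$ in the norms of Definition 2. This tolerance does not depend on $L$. Theorem 2 for the majorants gives a $2\varepsilon$-stationary $2\varepsilon$-local minimizer of (NSIP). We claim no polynomial bound in this case.

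The next theorem shows that the data need to be evaluated far less often than Theorem 2(a) suggests.

**Theorem 3** *Let Assumptions 1 and 2 hold, and let $0<\varepsilon\le1$. Algorithm 3 has feasible iterates and stops after at most*
$$1+768\,\Delta\,(L')^3L^{-1}\varepsilon^{-3}$$
*iterations, at a $2\varepsilon$-stationary $2\varepsilon$-local minimizer of (NSIP). Iteration $\nu$ uses $f$, $g$ and their derivatives only with $x=x^\nu$. Its inner loop obeys the bound of Theorem 2(a).*

*Proof* Let $\Psi^\nu$ and $P^\nu$ be the functions (6) and (12) for the models, and let $d=x-x^\nu$. Taylor's formula gives $g^\nu\ge g$ and $f^\nu\ge f+\frac L6\|d\|^3$ on $X$. Hence
$$\Psi^\nu(x)\ge\Psi(x)+\tfrac L6\|d\|^3,\qquad\Psi^\nu(x^\nu)=\Psi(x^\nu).$$
The set $D$ of the model problem thus lies in the ball $\|d\|\le R+1$. If $\Psi(x^\nu)\le\Delta$, Theorem 2 applies to the model with the constant $L'$. Its iterates are feasible for (NSIP), because $g\le g^\nu$. By (17) and the decrease of $P^\nu$,
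$$\Psi(x^{\nu+1})+\tfrac L6\|x^{\nu+1}-x^\nu\|^3\le P^\nu(x^{\nu+1})\le P^\nu(x^\nu)\le\Psi(x^\nu)+3\Lambda\tau .$$
For large $p_0$ we have $3\Lambda\tau\le L\omega^3/12$. Every nonfinal iteration therefore lowers $\Psi$ by at least $L\omega^3/12$. This preserves $\Psi(x^\nu)\le\Delta$ and proves the iteration bound.

Consider the final iteration, and let $E$ be either $f^\nu-f$ or $\hat g^\nu-\hat g$. The function $E$ is nonnegative. Its value, gradient and Hessian vanish at $x=x^\nu$ for every $t$, and its Hessian is $2L'$-Lipschitz for $\|d\|\le1$. For $x\in X$ with $\|d\|<2\omega$, we obtain
$$\|\nabla^2E\|\le2L'\|d\|\le\varepsilon,\qquad\|\nabla E\|\le L'\|d\|^2\le\varepsilon,\qquad E\le L'\|d\|^3\le\varepsilon .$$
Adding these differences to the perturbations from Theorem 2(c) shows that $x^{\nu+1}$ is a $2\varepsilon$-local minimizer.

Finally, passing from the models to the true data lowers the constraint values by at most $\varepsilon$. It changes the residual in (3) by at most $(1+\Lambda)L'\omega^2\le\varepsilon$. Thus $x^{\nu+1}$ is $2\varepsilon$-stationary. □

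We next let the tolerance tend to zero. The following theorem applies to the outputs of both algorithms. It is the second order counterpart of Theorem 3 in [21], and its proof uses the standard local reduction.

**Theorem 4** *Let $f$ and $g$ be $C^2$. Let $x^k$ be $\varepsilon_k$-local minimizers with $\varepsilon_k\to0$ and $x^k\to x^*$.*

(a) *The point $x^*$ is a Fritz John point.*

(b) *If $x^*$ is regular, then it is a KKT point and $H^*$ is positive semidefinite on $\mathcal T$.*

(c) *If $x^*$ is nondegenerate, then it is a strict local minimizer of (NSIP), and $\|x^k-x^*\|=O(\varepsilon_k)$.*

*In particular, suppose that $X$ is bounded and all Fritz John points are nondegenerate. Then there are $C^*,\varepsilon^*>0$, depending on the problem, such that every $\varepsilon$-local minimizer with $\varepsilon\le\varepsilon^*$ lies within $C^*\varepsilon$ of a strict local minimizer of (NSIP).*

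*Proof* Let $e_k$ and $r_k$ be the perturbations belonging to $x^k$.

(a) The set $\mathcal F$ is closed, so $x^*\in\mathcal F$. Apply Theorem 1 to the perturbed problems, and pass to a subsequence along which the coefficients and indices converge. The perturbations of the values, gradients and bounds tend to zero. Hence the limit is a Fritz John relation at $x^*$.

(b) Choose small disjoint closed balls $V_i$ about the active points $t_i$, on which $\nabla^2_{tt}\hat g(x^*,\cdot)$ is negative definite. Let $k$ be large and let $x$ be near $x^k$. Then $(\hat g+\hat r_k)(x,\cdot)$ is negative on $Q\setminus\bigcup_i\operatorname{int}V_i$. On each $V_i$ it is uniformly strongly concave, with an interior maximizer within $O(\varepsilon_k)$ of $t_i(x)$.

Let $\varphi_i^k(x)$ be its maximum over $V_i$, and append the perturbed versions of the bounds that are active at $x^*$. Near $x^k$, the perturbed feasible set is given by the $C^2$ constraints $\varphi_i^k\le0$. By (5), the value and gradient of $\varphi_i^k-\varphi_i$ at $x^k$ are $O(\varepsilon_k)$, and its Hessian there tends to zero.

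The gradients $\nabla\varphi_i^k(x^k)$ are thus linearly independent. So $x^k$ has KKT multipliers $\lambda_i^k$, taken as zero for inactive constraints, and these converge to $\lambda_i^*$. By the second order necessary condition for finite programs, the matrix
$$\nabla^2(f+e_k)(x^k)+\sum_i\lambda_i^k\nabla^2\varphi_i^k(x^k)$$
is positive semidefinite on the common kernel of all the $\nabla\varphi_i^k(x^k)^\top$. These matrices converge to $H^*$, and the kernels converge to $\mathcal T$ by linear independence. This proves (b).

(c) By (b) and nondegeneracy, $H^*$ is positive definite on $\mathcal T$. As all $\lambda_i^*>0$, this is the second order sufficient condition. For large $k$, all $\lambda_i^k$ are positive, and so $\varphi_i^k(x^k)=0$ for all $i$. Hence $(x^k,\lambda^k)$ solves the system
$$\nabla f(x)+\sum_i\lambda_i\nabla\varphi_i(x)=0,\qquad\varphi_i(x)=0\quad\text{for all }i,$$
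up to a residual $O(\varepsilon_k)$. The Jacobian of this system at $(x^*,\lambda^*)$ is nonsingular, and the inverse function theorem gives the rate.

If the last assertion failed, there would be $\varepsilon_k\to0$ and $\varepsilon_k$-local minimizers at distance more than $k\varepsilon_k$ from every strict local minimizer. A convergent subsequence would contradict (a) and (c). □

## 5 Examples

Both examples are worked out analytically. The first separates our conclusion from that of [21].

**Example 1** Let $X=[-1,1]^2$, $Y=[0,1]$, $z=y-\frac12$, and
$$f(x)=2+x_1-x_2^2,\qquad g(x,y)=-x_1+x_2z-\tfrac12z^2 .$$
Feasibility means $x_1\ge x_2^2/2$ for $|x_2|\le\frac12$, and $x_1\ge|x_2|/2-\frac18$ otherwise. The Fritz John points are the origin and $(\frac38,\pm1)$, and all three are nondegenerate. The last two are the global minimizers. The origin is a saddle point, since $f=2-x_2^2/2$ along the boundary of $\mathcal F$ near it.

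Run the method of Sect. 2.1 with $N_0=4$, considering the two middle subintervals first. Since $g_{yy}=-1$, any constant parameter $\alpha_0\in(0,1]$ is admissible. Put $q=\alpha_0/(2+2\alpha_0)\le\frac14$, and let $\varepsilon<q/2$.

Suppose that the central subintervals are $[-\ell,0]$ and $[0,\ell]$ in the variable $z$, and let $x(\ell)=(\alpha_0q\ell^2/4,\,0)$. At this point, the two central overestimators have maximum $0$, attained at $z=\pm q\ell$.

Every other considered subinterval comes from an earlier split and has the form $\pm[q\ell',\ell']$. Its overestimator is negative at $x(\ell)$, because the concave quadratic $-z^2+\alpha_0(z-q\ell')(\ell'-z)$ has discriminant $\alpha_0^2\ell'^2((1+q)^2-2)<0$. On the two unconsidered subintervals, the overestimator is at most $-\frac1{32}+\frac1{128}<0$.

Thus $x(\ell)$ is feasible for the subproblem. The constraints at $z=\pm q\ell$ imply $x_1\ge\alpha_0q\ell^2/4+q\ell|x_2|$, so $x(\ell)$ is a strict local minimizer of the subproblem. If the solver returns it, the method splits at $\pm q\ell$, and the situation repeats with $q\ell$ in place of $\ell$. The method stops once $\frac{\alpha_0}2q(1-q)\ell^2\le\varepsilon$. As $\varepsilon\to0$, its outputs converge to the saddle point.

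The hypotheses of Theorem 2 in [21] hold along this run. EMFCQ is satisfied, and both multipliers equal $\frac12$. The steps are parallel to the $x_1$-axis and $\partial g/\partial x_1=-1$, which gives the angle condition. One part of each split subinterval is active in the next iteration.

In contrast, start Algorithm 2 or 3 from any fixed strictly feasible point, such as $(\frac12,0)$. By Theorems 2–4, for small $\varepsilon$ the output is within $O(\varepsilon)$ of one of the points $(\frac38,\pm1)$.

**Example 2** We show that the order $\varepsilon^{-3}$ in Theorem 3 cannot be improved by a deterministic method, uniformly in $n$ and $X$. The construction is a version of the chain functions in [4, 7], included so that it matches our assumptions.

Choose nonnegative smooth functions $\psi_1,\psi_2$ on $\mathbb R$ that are bounded together with their derivatives. Let $\psi_1$ vanish on $[-1,1]$, be convex on $[-2,2]$, and be at least $1$ outside $(-2,2)$. Let $\psi_2(s)=s^2$ on $[-2,2]$. With $s_0=2$, put
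$$H(s_1,\dots,s_T)=-\sum_{i=1}^T\psi_1(s_{i-1})\psi_2(s_i).$$
Each variable occurs in at most two terms. Hence there is $C_0\ge1$, independent of $T$, such that $-C_0T\le H\le0$ and the second and third derivatives of $H$ have norm at most $C_0$. If $i$ is the first index with $|s_i|<2$, then $\partial^2H/\partial s_i^2\le-2$.

Let $\ell=2C_0\varepsilon<1$, $T=\lfloor\ell^{-3}\rfloor$, $n=2T$, $X=\mathbb R^n$ and $g\equiv-1$. For orthonormal vectors $v_1,\dots,v_T$, put
$$f(x)=1+2\varepsilon\ell^2H\big(v_1^\top x/\ell,\dots,v_T^\top x/\ell\big).$$
Then $0\le f\le1$, and Assumptions 1 and 2 hold with $L=\Delta=1$ and $x^0=0$. If $v_T^\top x=0$, then $\nabla^2f(x)$ has an eigenvalue at most $-4\varepsilon$. Such a point is not a $2\varepsilon$-local minimizer, since the perturbed constraint remains inactive.

Let a deterministic method query $f$ and its derivatives at $\xi^1,\dots,\xi^{T-1}$ and then output $\xi^T$. When $\xi^k$ is announced, choose $v_k$ orthogonal to $v_1,\dots,v_{k-1}$ and to $\xi^1,\dots,\xi^k$. Then $v_i^\top\xi^k=0$ for all $i\ge k$. Near $\xi^k$, the terms of $H$ with $i>k$ therefore vanish, and the query can be answered from $v_1,\dots,v_k$ alone. Finally $v_T^\top\xi^T=0$, so the output is not a $2\varepsilon$-local minimizer. At least $\lfloor(2C_0\varepsilon)^{-3}\rfloor$ evaluations are thus necessary.

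## 6 Conclusion

We have strengthened the termination guarantee of the convexification approach from approximate stationarity to exact strict local minimality for a nearby problem. Under Assumption 1, the method has feasible iterates and polynomial cost for fixed $m$, with no constraint qualification or reduction ansatz. Under Assumption 2 as well, it evaluates the data at $O(\varepsilon^{-3})$ values of $x$, which is the optimal deterministic order uniformly in $n$ and $X$.

The parameters were chosen to simplify the proofs. The bound on the inner iterations is far too large to predict practical performance, and we report no numerical tests. It remains open how far this bound can be lowered, and whether the perturbation can be made small in the ordinary $C^2$ norm up to the boundary of $Y$.
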